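# Pure Nash Equilibria with Few Actions: A Conditional Four-Action Threshold for Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Safari showed, assuming FPT ≠ W[1], that treewidth after removal of sinks determines which recursively enumerable classes of bounded in-degree digraphs admit an efficient test for pure Nash equilibria. Their hard games have unboundedly many actions. We ask how many actions are needed for treewidth to be the right measure, and find that the answer is four.

Fix at least four actions per player, and assume that 3SAT requires circuits of size $2^{s^{\Omega(1)}}$ at all large lengths $s$. We prove that a class of bounded in-degree is solvable in quasi-polynomial time exactly when its reduced graphs have polylogarithmic treewidth. For three actions this equivalence is unconditionally false. We give a polynomial-time algorithm, for arbitrary payoffs, on a class of sink-free digraphs of in-degree two that includes graphs of linear treewidth. On the same class the four-action problem is NP-complete. Under the same assumption, the threshold is three actions when every terminal component of the reduced graph contains a 2-cycle, and two actions for undirected graphs.

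## 1 Introduction

A graphical game [14] describes a large game by a digraph that records whose actions affect whose payoffs. Such a game need not have a pure-strategy Nash equilibrium (PSNE). Deciding whether it has one is NP-complete [8], even with two actions per player and degree three [19]. For bounded in-degree, the problem is polynomial on graphs of bounded treewidth [8]. If the number of actions is also bounded, logarithmic treewidth is enough [6].

Jiang and Safari [13] proved a converse, using Grohe's theorem on homomorphism problems [9]. Call the result of repeatedly deleting sinks the *reduced graph*. Unless FPT = W[1], a recursively enumerable class of bounded in-degree is tractable exactly when its reduced graphs have bounded treewidth. Their reduction gives each player an unbounded set of actions that carry data, and two *failure actions* that destroy all equilibria when the data are inconsistent.

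Many network games offer each player only a few choices. This suggests a question: **how many actions does it take before every digraph of large reduced treewidth is hard?** Since logarithmic treewidth is easy for a fixed number $m$ of actions, we compare polylogarithmic treewidth with quasi-polynomial time. All our results concern bounded in-degree. The characterizations in items 1 and 3 assume a subexponential circuit lower bound for 3SAT (Assumption 2).

1. For every fixed $m\ge4$, a class of digraphs is solvable in quasi-polynomial time if and only if its reduced graphs have polylogarithmic treewidth.
2. This fails for $m\le3$. Three-action games are solvable in polynomial time whenever a new parameter, the *split width*, is bounded. Sink-free digraphs of split width two can have linear treewidth, and with four actions the problem on them is NP-complete.
3. If every terminal component of the reduced graph contains a 2-cycle, the characterization holds exactly for $m\ge3$. For undirected graphs it holds for every $m\ge2$.
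4. For the colored hypergraphical games of [13], no fixed number of actions makes large treewidth modulo homomorphic equivalence imply hardness.

The known lower bounds for a fixed number of actions, including the fine-grained bounds of Lampis and Lu [16], construct their own graphs. They do not apply to an arbitrarily prescribed class. The closest results for prescribed classes concern undirected graphs. Kosub [15] classifies Boolean fixed-point problems on minor-closed classes. Chandrasekaran, Srebro and Harsha [4] derive hardness of probabilistic inference from grid minors and a non-uniform assumption. We follow their scheme, and our undirected case is a routine instance of it.

The directed cases need two new arguments. The algorithm reduces the existence of an equilibrium to equivalence tests between read-once programs with different variable orders, which Gurjar, Korwar, Saxena and Thierauf [10] showed to be polynomial. The hardness proof uses the failure actions of [13], but a direct implementation needs five actions. To reach four, we prove that a planar graph can be embedded so that no player has to hold three data values and also relay a failure.

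## 2 Preliminaries

### 2.1 Graphical Games

Digraphs are finite and loopless, and may have antiparallel arcs. An undirected graph is a digraph in which every arc has its reverse. We write $n$ for the number of vertices and $d$ for a bound on the in-degree.

In an *$m$-action graphical game* on $G$, each vertex is a player with $m$ actions. A table gives her payoff as a function of her own action and those of her in-neighbors. A PSNE is a profile in which everyone plays a best response. Let $\text{PURE-GG}_m(\mathcal C)$ be the problem of deciding whether an $m$-action game on a digraph from $\mathcal C$ has a PSNE.

Any assignment of nonempty best-response sets to the in-neighbors' action tuples is realized by payoffs in $\{0,1\}$. We therefore specify games by these sets. Action sets can be padded with actions that are never best responses.

### 2.2 Reduced Graphs and Treewidth

The reduced graph of $G$ is denoted $\mathrm{red}(G)$, and $G$ is *irreducible* if it has no sink. A game has a PSNE exactly when its restriction to $\mathrm{red}(G)$ does, because the deleted players can best-respond in reverse order of deletion [13]. A *terminal component* is a strongly connected component that no arc leaves. In an irreducible digraph, each terminal component contains a cycle.

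Treewidth, pathwidth, minors and subdivisions refer to the underlying undirected graph. A class is *narrow* if, for some $c$, its members with $n\ge4$ satisfy $\mathrm{tw}(\mathrm{red}(G))\le(\log_2 n)^c$. For fixed $m$ and $d$, dynamic programming [6] solves every narrow class in quasi-polynomial time.

**Theorem 1 (Chekuri and Chuzhoy [5]).** *There is $\gamma>0$ such that every graph of treewidth $k$ has a square grid minor of side $\Omega(k^\gamma)$. A model of it can be found in randomized polynomial time.*

We also use two standard polynomial-time constructions. A planar graph of maximum degree three can be drawn as a subdivision inside a grid of polynomial size [20]. A minor model of a graph of maximum degree three can be pruned to a subdivision.

### 2.3 Complexity Assumption

**Assumption 2.** *There is $\varepsilon>0$ such that, for all sufficiently large $s$, no circuit of size $2^{s^\varepsilon}$ decides satisfiability of 3-CNF formulas of length $s$.*

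The assumption is non-uniform and covers all large lengths because our classes may be undecidable or very sparse.

### 2.4 Read-Once Programs

Let $x_1,\dots,x_n$ range over finite sets. A *program* of width $w$ in the order $\sigma$ represents a function into $\mathbb F_3$ as a product
$$A_1(x_{\sigma(1)})\cdots A_n(x_{\sigma(n)})$$
of explicitly tabulated matrices over $\mathbb F_3$ of dimensions at most $w$. The first matrix is a row and the last is a column. Programs in the same order can be added and multiplied, and their widths then add and multiply.

**Theorem 3 (Gurjar, Korwar, Saxena and Thierauf [10, Theorem 3.1]).** *Whether two programs, possibly in different orders, represent the same function is decidable in deterministic polynomial time.*

Their statement concerns polynomials. To apply it, number the values of each variable and replace $A_i$ by $\sum_a A_i(a)z_{\sigma(i)}^a$.

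A function is *flat* if it is given as a sum of polynomially many products $\prod_i g_i(x_i)$. A flat function has a program of polynomial width in every order. A product of a constant number of flat functions is flat.

## 3 Main Result

### 3.1 Digraphs with rings

Sinks are harmless because they cannot destroy an equilibrium. A terminal cycle can destroy one, but with three actions its ability to do so is limited.

**Definition 4.** A *ring* of $G$ is a terminal component of $\mathrm{red}(G)$ that is a directed cycle with no further arcs. Partition its vertices into two nonempty directed paths $P_1,P_2$. Let $G_i$ be $\mathrm{red}(G)$ with all ring arcs deleted except those of $P_i$. The *split width* of $G$ is the minimum of $\max(\mathrm{pw}(G_1),\mathrm{pw}(G_2))$ over all rings and partitions. It is infinite if there is no ring.

**Example 5.** For a permutation $\pi$ of $\{1,\dots,k\}$, let $G_\pi$ consist of the ring
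$$a_1\to\dots\to a_k\to b_1\to\dots\to b_k\to a_1$$
and sources $u_1,\dots,u_k$, with arcs $u_i\to a_i$ and $u_i\to b_{\pi(i)}$. This digraph is irreducible and has in-degree at most two. Keeping only one half of the ring leaves a path with pendant paths of length two, so the split width is at most two.

Contracting each path $a_iu_ib_{\pi(i)}$ gives a graph containing two Hamiltonian paths in an arbitrary relative order. If $k=q^2$ and the orders are row-major and column-major, it contains the $q\times q$ grid. For random $\pi$, the two paths form an expander with high probability once each is closed into a cycle [7]. So $G_\pi$ can have treewidth $\Omega(n)$.

### 3.2 Main Theorems

Call $G$ *paired* if every terminal component of $\mathrm{red}(G)$ contains a 2-cycle. Say that *treewidth governs* a family of digraphs *at $m$ actions* if, for every subclass $\mathcal C$ of bounded in-degree, $\text{PURE-GG}_m(\mathcal C)$ is solvable in quasi-polynomial time exactly when $\mathcal C$ is narrow.

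**Theorem 6.** *Let $m\ge2$. Under Assumption 2:*

1. *Treewidth governs the family of all digraphs at $m$ actions if and only if $m\ge4$.*
2. *It governs the paired digraphs at $m$ actions if and only if $m\ge3$.*
3. *It governs the undirected graphs at $m$ actions.*

*The two "only if" statements need no assumption.*

This follows from two unconditional results, proved in Sections 3.3–3.5.

**Theorem 7.** *For fixed $d$ and $w$, there is a deterministic polynomial-time algorithm that finds a PSNE, or reports that none exists, in every three-action game of in-degree at most $d$ and split width at most $w$.*

**Theorem 8.** *For every $d$ there is $\delta>0$ with the following property. Let $G$ have in-degree at most $d$, and let $k=\mathrm{tw}(\mathrm{red}(G))$ be sufficiently large. Given a suitable grid-minor model depending only on $G$, any 3-CNF formula of length at most $k^\delta$ can be converted in polynomial time into a four-action game on $G$ that has a PSNE exactly when the formula is satisfiable. Three actions suffice if $G$ is paired, and two suffice if $G$ is undirected.*

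*Proof of Theorem 6.* The digraphs $G_\pi$ do not form a narrow class, yet Theorem 7 solves them for $m\le3$. This gives the "only if" part of item 1.

For that of item 2, make the vertices of a square grid into sources. Replace each edge $uv$ by a 2-cycle on new vertices $a,b$, with arcs $u\to a$ and $v\to b$. These digraphs are irreducible and paired, and have treewidth $\Omega(\sqrt n)$. With two actions, each 2-cycle imposes a constraint on two Boolean sources, and each source has a unary constraint. The problem is therefore an instance of 2SAT.

In the remaining cases, narrow classes are solvable as noted in Section 2.2. Suppose a class that is not narrow has a quasi-polynomial algorithm. For every $c$ it contains a digraph $G$ with $k>(\log_2 n)^c\ge2^c$. Hard-wire $G$ and its grid model into the reduction of Theorem 8. This gives circuits for formulas of length $s=\lfloor k^\delta\rfloor$ of size at most
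$$2^{(\log_2 n)^b}\le 2^{k^{b/c}},$$
where $b$ does not depend on $c$. For large $c$ this contradicts Assumption 2. ∎

Example 5 supplies its grid models explicitly, so we also obtain the following.

**Corollary 9.** *On the class of all $G_\pi$, existence of a PSNE is in P for three actions and NP-complete for four.*

### 3.3 Proof of Tractability Result

We may assume that $G$ is irreducible. By trying all rings and partitions and applying [3], we find $P_1,P_2$ and path decompositions of $G_1,G_2$ of width at most $w$. Identify the actions with $\mathbb F_3$.

Introduce a variable $x_v$ for each player. Off the chosen ring, $x_v$ is an action. On the ring, $x_v$ is a map $\mathbb F_3\to\mathbb F_3$. Call $x$ *admissible* if:

- every player off the ring is best-responding;
- for every ring player $v$ and every $t\in\mathbb F_3$, the action $x_v(t)$ is a best response when her ring predecessor plays $t$ and her other in-neighbors follow $x$.

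The first condition makes sense because no arc leaves the ring. Let $\mathrm{adm}(x)$ be the indicator of admissibility, and let $F_i(x)$ be the composition of the maps along $P_i$.

The game has a PSNE if and only if $F_2(x)\circ F_1(x)$ has a fixed point for some admissible $x$. Indeed, a fixed point propagates around the ring to give an equilibrium. Conversely, an equilibrium prescribes one value of each map, and the other values can be filled in with arbitrary best responses.

**Lemma 10.** *For $i=1,2$ and every function $\alpha$ from maps to $\mathbb F_3$, we can construct a program of width $2^{O(d(w+1))}$ for $\mathrm{adm}(x)\,\alpha(F_i(x))$.*

*Proof.* For $v\in P_i$, add a variable $y_v$ for the composition of the maps up to $v$. Our function is a sum over $y$ of a product with one factor per player. The factor of $v$ checks her admissibility condition and, on $P_i$, the equation defining $y_v$. The last player of $P_i$ also contributes $\alpha(y_v)$. Each factor involves only a player and her in-neighbors in $G_i$.

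Add to each bag of the decomposition of $G_i$ the in-neighbors of its members. This gives a path decomposition with bags of size at most $(d+1)(w+1)$, in which every factor lies within a bag. Order the players by their first bag. At any point in this order, the earlier players who share a factor with a later player lie in one bag. Index the matrix rows and columns by assignments to their variables. The matrix of $v$ checks consistency, sums over $y_v$, and multiplies in the factors completed at $v$. ∎

The orders for $i=1$ and $i=2$ may be unrelated. The next lemma shows that all but one bit of a nonconstant $F_i$ can be computed in any order.

The *rank* of a map is the size of its image. For a map $h$ of rank two, let $\kappa(h)$ be the point that is alone in its fiber, and let $\mu(h)$ be the omitted value. Partition the nonconstant maps into 15 *types*. Each of the six permutations is its own type. The 18 maps of rank two are grouped into nine types of size two according to $(\kappa,\mu)$.

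**Lemma 11.** *For each $i$ and each type $\tau$, we can construct a flat function $\chi_{i,\tau}$ that equals the indicator $[F_i(x)\in\tau]$ whenever $F_i(x)$ is nonconstant.*

*Proof.* Let $h_1,\dots,h_k$ be the maps along $P_i$. As in Barrington's analysis of width-three permutation programs [2], we use that every permutation of $\mathbb F_3$ is affine. Put $c_j=h_j(0)$ and $s_j=h_j(1)-h_j(0)$. For an interval $I$ of indices and a constant $t$, define the flat functions
$$p_I=\prod_{j\in I}[h_j\text{ is a permutation}],\qquad L_I(t)=t\prod_{j\in I}s_j+\sum_{j\in I}c_j\prod_{l\in I,\ l>j}s_l .$$
If $p_I=1$, then $L_I(t)$ is the image of $t$ under the composition over $I$. Write $Z(u)=1-u^2$, the indicator of $u=0$. For a permutation $\sigma$, take
$$\chi_{i,\sigma}=p_{[1,k]}\;Z\big(L_{[1,k]}(0)-\sigma(0)\big)\,Z\big(L_{[1,k]}(1)-\sigma(1)\big).$$
For the type $(\kappa,\mu)=(a,b)$, take the product $X_aY_b$, where
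$$X_a=\sum_{j}\sum_{t\in\mathbb F_3}p_{[1,j-1]}\,[h_j\text{ has rank two and }\kappa(h_j)=t]\;Z\big(L_{[1,j-1]}(a)-t\big),$$
$$Y_b=\sum_{j}\sum_{t\in\mathbb F_3}p_{[j+1,k]}\,[h_j\text{ has rank two and }\mu(h_j)=t]\;Z\big(L_{[j+1,k]}(t)-b\big).$$

Both sums vanish if $F_i$ is a permutation. Suppose $F_i$ has rank two. Only the first non-permutation $h_j$ contributes to $X_a$. The maps $h_j\circ\dots\circ h_1$ and $F_i$ both have rank two, so they have the same fibers, and $X_a=[\kappa(F_i)=a]$. Only the last non-permutation $h_j$ contributes to $Y_b$. The maps $h_k\circ\dots\circ h_j$ and $F_i$ have the same image, so $Y_b=[\mu(F_i)=b]$. ∎

Once the types are known, the two halves interact through a single comparison.

**Lemma 12.** *For any types $\tau_1,\tau_2$ there are functions $\alpha_i:\tau_i\to\{0,1\}$ such that, for $F_1\in\tau_1$ and $F_2\in\tau_2$, the map $F_2\circ F_1$ has a fixed point if and only if $\alpha_1(F_1)\ne\alpha_2(F_2)$.*

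*Proof.* If one type is a singleton, let its function be zero and let the other function indicate a fixed point.

Otherwise both maps have rank two, and the types determine their fibers and their images $I_1,I_2$. If $F_2$ is constant on $I_1$, or $F_1$ is constant on $I_2$, then one of $F_2\circ F_1$ and $F_1\circ F_2$ is constant. Both compositions then have fixed points, and we take $\alpha_1=0$ and $\alpha_2=1$.

In the remaining case, $F_1:I_2\to I_1$ and $F_2:I_1\to I_2$ are bijections. Identifying each image with $\{0,1\}$ gives them parities $e_1,e_2\in\{0,1\}$. Any fixed point lies in $I_2$, and one exists exactly when $e_1=e_2$. Take $\alpha_1=e_1$ and $\alpha_2=1-e_2$. ∎

*Proof of Theorem 7.* First use Lemma 10 and Theorem 3 to test, for $i=1,2$, whether $\mathrm{adm}(x)[F_i(x)\text{ is constant}]$ is identically zero. If it is not, some admissible composition is constant, and a PSNE exists.

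Otherwise Lemma 11 applies at every admissible $x$. For each of the 225 pairs of types, extend the functions of Lemma 12 by zero and test the identity
$$\chi_{1,\tau_1}\chi_{2,\tau_2}\cdot\mathrm{adm}\cdot\alpha_1(F_1)\;\equiv\;\chi_{1,\tau_1}\chi_{2,\tau_2}\cdot\mathrm{adm}\cdot\alpha_2(F_2).$$
Each side is a flat function times a program from Lemma 10. It therefore has a program of polynomial width, and Theorem 3 applies. By Lemma 12, a PSNE exists exactly when one of these identities fails.

The procedure remains correct if admissibility also prescribes the values of some variables. Fixing the variables one at a time produces a suitable $x$, and hence an equilibrium. ∎

### 3.4 Hardness for four actions

We now prove Theorem 8. Players outside $\mathrm{red}(G)$ receive constant payoffs, so assume that $G$ is irreducible.

We reduce from cubic planar monotone 1-in-3 SAT, which is NP-complete [18]. An instance is a cubic planar graph $H$ of variable and clause vertices. Its edges must be labeled with bits that are equal at each variable and include exactly one 1 at each clause.

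Let $M$ be a subdigraph of $G$ that forms a subdivision of $H$. Requiring equality at the subdividing vertices gives an equivalent labeling problem on the arcs of $M$. Call a vertex a *merger* if at least two arcs of $M$ enter it. Call it a *splitter* if it has degree three in $M$ and is not a merger.

Mergers will detect inconsistencies, and splitters may need three data values. Failure signals must therefore be kept away from splitters. Let $f$ be a partial map that sends vertices to out-neighbors. The *orbit* of $v$ consists of $v,f(v),f^2(v),\dots$, as far as these are defined. Say that $M$ is *safe* if no splitter lies on the orbit of a merger.

**Lemma 13.** *There is a polynomial $q$ with the following property. Suppose we are given a digraph $D$, a partial map $f$ from vertices to out-neighbors with at most $d$ preimages per vertex, a cubic planar graph $H$ on $N$ vertices, and a model in $D$ of a grid of side $q(N,d)$. Then a safe subdivision of $H$ in $D$ can be found in polynomial time.*

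The proof is in Appendix A.

Choose a directed cycle in each terminal component of $G$. Let $f$ follow these cycles, and elsewhere follow shortest paths to their union. Theorem 1 and Lemma 13 give a safe $M$, provided $\delta$ is small enough. Let $A$ be the union of the orbits of the mergers. It is closed under $f$ and contains no splitter.

For $v\in M$, let $R_v$ be the set of allowed labelings of the arcs of $M$ at $v$. For $v\notin M$, let $R_v$ contain only the empty labeling. The *data actions* of $v$ are the restrictions of members of $R_v$ to her outgoing arcs. A splitter has at most three data actions, and every other player has at most two.

A player reads the bit on an incoming arc of $M$ from the action of its tail. She reads 0 if that action is not a data action. Her *candidates* are the data actions that complete these bits to a member of $R_v$. Any single bit extends to a member of $R_v$, so only a merger can lack a candidate.

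Add a failure action $T$ for the players of $A$, and a second failure action $B$ for those on the chosen cycles. Call $v\in A$ *alarmed* if she has no candidate, or if some $u\in A$ off the chosen cycles has $f(u)=v$ and plays $T$. The best responses are as follows.

1. For $v\notin A$, they are her candidates.
2. For $v\in A$ off the chosen cycles, the best response is $T$ if she is alarmed. Otherwise the best responses are her candidates.
3. For $v\in A$ on a chosen cycle, rule 2 applies unless her predecessor on the cycle plays $T$ or $B$. In that case she copies that action, except that one designated player on each cycle exchanges $T$ and $B$.

Rule 3 is the Matching Pennies construction of [13]. Because $M$ is safe, every player has at most four actions, and those off the chosen cycles have at most three.

A valid labeling gives a PSNE in which nobody is alarmed. Conversely, suppose someone plays a failure action in a PSNE. Then so does everyone on her orbit, which includes a whole chosen cycle. This is impossible, since the failure action is exchanged exactly once around that cycle. Hence everyone plays a candidate, and the actions describe a valid labeling. This proves the four-action part of Theorem 8.

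### 3.5 Hardness for three and two actions

**Paired digraphs.** Choose the cycles above to be 2-cycles, and contract each to a single vertex. The resulting digraph $D$ has treewidth at least $(k-1)/2$. The map $f$ induces a partial map on $D$, undefined at contracted vertices, with at most $2d$ preimages per vertex. Apply Lemma 13 to $D$, and represent each arc of $M$ by an arc of $G$. Uncontracted players follow rules 1 and 2, and so have at most three actions.

Let $p$ be the contraction of a pair $\{a,b\}$. Since $|R_p|\le3$, we may identify $R_p$ with a subset of $\mathbb Z_3$. Both players have action set $\mathbb Z_3$. Their out-neighbors read bits from the labeling played, or read 0 if the action is outside $R_p$.

A member of the pair *accepts* $t$ if:

- $t\in R_p$;
- $t$ agrees with the bits that she receives along $M$;
- no uncontracted player whose $f$-arc enters her plays $T$.

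When her partner plays $t$, her best responses are $\{t,t+1\}$ if she accepts $t$, and $\{t+1\}$ otherwise.

If both best-respond, their actions satisfy $s_a-s_b\in\{0,1\}$ and $s_b-s_a\in\{0,1\}$ in $\mathbb Z_3$, which forces $s_a=s_b$. So they both best-respond exactly when they play a common labeling that both accept. An action $T$ would propagate along $f$ to a member of some pair, who would then accept nothing. As before, a PSNE exists exactly when a valid labeling does.

**Undirected graphs.** Start from planar 3SAT [17]. Replace each variable and clause by a tree, giving each clause tree an extra pendant path of two edges, so that the whole graph is planar of maximum degree three. Find a subdivision of it in $G$.

Every edge is available in both directions. Direct the variable trees away from their roots, the incidence paths toward the clauses, and each clause tree toward the end of its pendant path. The roots are indifferent. Every other player, except the last two on each pendant path, plays the OR of the bits she receives. The bit is negated once on each path that represents a negative literal.

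The last player on a pendant path wants to match her neighbor. That neighbor wants to match her if she receives 1, and to differ otherwise. Unused players are indifferent. A PSNE exists exactly when the formula is satisfiable. This completes the proof of Theorem 8. ∎

### 3.6 Colored hypergraphical games

In a colored hypergraphical game [13], each player has a colored hyperedge listing herself and then her in-neighbors. Hyperedges of equal color carry the same payoff table. The relevant measure in [13] is *modulo-treewidth*, the least treewidth of a homomorphically equivalent colored hypergraph.

**Proposition 14.** *For each fixed $m\ge2$, there are irreducible colored hypergraphs of arity at most three and modulo-treewidth $\Omega(\sqrt n)$ on which every $m$-action game has a PSNE.*

*Proof.* Direct a $q\times q$ grid rightward and downward, and give each player her own color. Let $u$ be its sink. Add a ring of $m!$ players of one new color, each reading her predecessor and then $u$. Every endomorphism fixes the grid players. A homomorphism to an equivalent hypergraph is therefore injective on them, and the modulo-treewidth is at least $q$.

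In any game, let the grid players best-respond in topological order. With the action of $u$ fixed, choose one best-response map for all ring players. It has a periodic point of period at most $m$. This period divides $m!$, so the periodic orbit wraps around the ring to give a PSNE. ∎

## 4 Discussion and Future Work

Theorem 6 determines when treewidth is the right measure. It does not classify all easy classes of digraphs for two or three actions, and that problem remains open. One might hope to strengthen Theorem 7 by deleting all ring arcs at once. An adaptation of a technique for modular circuits (see [11]) shows that this is unlikely.

**Proposition 15.** *Under the Exponential Time Hypothesis, the three-action problem is not in P on digraphs consisting of sources and one ring, even if each ring player reads at most one source.*

*Proof.* Represent the variables of a formula with $s$ clauses by sources whose best responses are $\pm1\in\mathbb F_3$. Divide the clauses into $k=\lceil\sqrt s\rceil$ groups of at most $k$. Let $u_j\in\{0,1\}$ indicate that group $j$ contains a violated clause. For $a\in\mathbb F_3^k$, the bit $b_a=1-(\langle a,u\rangle-1)^2$ is a polynomial in the sources with $2^{O(k)}$ monomials. The number of $a$ with $b_a=1$ is zero if $u=0$, and is the odd number $3^{k-1}$ otherwise.

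A stretch of the ring can add a monomial to the value passing along it. It multiplies by each variable of the monomial, adds the coefficient, and multiplies by each variable again. After adding $b_a$ in this way, apply the map $0\mapsto0$, $1\mapsto1$, $2\mapsto0$. On $\{0,1\}$ the combined effect is $t\mapsto t\oplus b_a$.

Concatenating over all $a$ gives a ring of length $2^{O(\sqrt s)}$ that has a fixed point exactly when $u=0$. A polynomial algorithm would solve 3SAT in time $2^{O(\sqrt s)}$, contrary to the hypothesis [12]. ∎

A second open problem is to locate the boundary of polynomial time for $m\ge4$. Our lower bound is exponential in a small power of the treewidth, so it leaves a gap above the logarithmic bound of [6].

## Appendix A: Proof of Lemma 13

We embed many copies of $H$. If none is safe, we use one merger from each of several copies to build a subdivision with no splitters at all.

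We need the following fact [1]. A graph stays 3-connected when we subdivide an edge $e$ and join the new vertex either to a vertex not on $e$, or to a new vertex subdividing another edge. We call this *adding a handle*.

**The host graph.** Draw a subdivision of $H$ in a $t\times t$ grid, with $t$ polynomial in $N$. Take a 3-connected cubic plane graph $Q$ of polynomial size that contains a subdivision of $H$ disjoint from its outer cycle. A large hexagonal wall with its degree-two vertices suppressed will do. Subdivide four disjoint outer edges of $Q$ by vertices called *ports*. Set
$$\ell=(2N+1)t,\qquad K=2(d+4)N(N+2),\qquad L=4K\ell^2.$$

Arrange copies of this graph in an $L\times L$ array, and join facing ports of adjacent copies. The resulting graph $J$ is planar, has maximum degree three, and has polynomial size. For a suitable polynomial $q$, the grid model therefore yields a subdigraph $W$ of $D$ that is a subdivision of $J$.

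Call the images of the vertices of $J$ *nails*, and the images of its edges *strands*. The subdivided copies of $Q$ are *cells*, and the strands between cells are *links*. Each cell $c$ is 2-connected and contains a subdivision $M_c$ of $H$. Disjoint paths in the array lift to disjoint paths in $W$.

**Rerouting.** Let $y$ be an inner vertex of a strand $e$. Suppose both arcs of $e$ at $y$ enter $y$, and the orbit of $y$ contains a nail. Follow the orbit from $y$ until it first returns to $W$, at a vertex $z$. We have $z\ne y$, since otherwise the orbit would contain no nail. Call this directed path the *jump* of $y$.

We can arrange that no jump ends on its own strand, endpoints included. Consider the potential
$$\#\{\text{arcs of }W\text{ not of the form }(v,f(v))\}+\#\{\text{arcs of }W\text{ whose tail is a nail}\}.$$
If $z\in e$, replace the segment of $e$ between $y$ and $z$ by the jump. The jump contributes nothing to the potential, so it suffices to show that the segment contributes something.

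Suppose all arcs of the segment are $f$-arcs. The one at $y$ enters $y$, and no vertex has two outgoing $f$-arcs. Hence the segment is a directed path from $z$ to $y$. Together with the jump it forms the whole orbit of $y$. That orbit contains a nail, which must be $z$, and the arc leaving $z$ contributes to the potential.

Each replacement thus lowers the potential, and the process stops after polynomially many steps.

**Near and far cells.** If some $M_c$ is now safe, we are done. Otherwise choose in each $M_c$ a merger $y_c$ whose orbit contains a splitter of $M_c$, and hence a nail. Either $y_c$ is itself a nail, or it has a jump that ends off its strand.

Consider only cells with at least $N$ rows or columns on each of their four sides. The *block* of such a cell $c$ consists of the $(2N+1)\times(2N+1)$ cells centered at $c$ and the links between them. Call $c$ *near* if $y_c$ is a nail or its jump ends in this block.

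Otherwise the jump ends in a cell outside the block, or on a link incident with such a cell. That cell is more than $N$ steps from $c$ upward, downward, leftward or rightward. We call $c$ *far* in that direction.

**Case 1: some row has $K$ cells that are far in the same vertical direction, or some column has $K$ that are far in the same horizontal direction.**

By symmetry, assume that a row has $K$ cells that are far upward. Mark $2(d+4)N$ of them, pairwise at least $N+2$ columns apart, and mark their vertices $y_c$. The *band* consists of the cells within $N$ rows of this row and the links between them. Let $U$ consist of the cells above the band and the interiors of all links incident with those cells.

The graph $U$ is connected, is disjoint from the band, and contains the ends of the marked jumps. Its union with those jumps is connected and has maximum degree at most $d+4$. Each marked vertex has degree one in this union. Take a spanning tree, rooted at an unmarked vertex.

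Repeatedly choose a deepest vertex with at least two marked descendants, join two of them within its subtree, and delete that subtree. Each step removes at most $d+4$ marked vertices. We obtain at least $2N-1\ge|E(H)|$ disjoint paths joining marked vertices, and they meet the band only at their ends. Assign one path to each edge $ij$ of $H$, and label its ends $i$ and $j$.

Now run $N$ disjoint paths, called *lines*, from left to right through the band, so that line $i$ visits the three cells whose marked vertices are labeled $i$. To do so, keep the lines in consecutive rows and shift them between successive marked cells. A shift takes $N$ columns, with the lines turning one after another. The band is tall enough to bring any line to its middle row.

Lift the lines to $W$. Since cells are 2-connected, line $i$ can be made to pass through each vertex $y_c$ labeled $i$. Trim each line at the first and last of its three labeled vertices.

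The lines and the assigned paths form a subdivision of $H$. Its degree-three vertices are the middle labeled vertices, and each retains both of its entering strand arcs. There are no splitters, so the subdivision is safe.

**Case 2: Case 1 does not hold.**

There are fewer than $4KL=(L/\ell)^2$ far cells, so some $\ell\times\ell$ square of cells contains none. Divide it into $t\times t$ blocks. Scale the grid drawing of $H$ so that grid points become block centers, and lift its paths to $W$.

Consider a block whose center $c$ represents a vertex of $H$. The drawing leaves $c$ by three disjoint *arms*, running from three ports of $c$ to the boundary of the block. Let $S$ be the union of $c$ and these arms. Join the outer ends of the arms to an auxiliary vertex $\omega$. Then $S+\omega$ is a subdivision of a 3-connected graph, since it arises from $Q$ by adding two handles.

If $y_c$ is a nail, it is a vertex of $Q$, and there are three internally disjoint paths from $y_c$ to $\omega$.

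Otherwise $y_c$ lies inside a strand $e$ of $M_c$, which represents a whole edge of $Q$. Follow the jump of $y_c$ and, if necessary, continue inside the block until first meeting $S$. This path does not end on $e$: the jump does not, and all neighbors in $W$ of vertices of $e$ already belong to $S$. Adding the path is therefore adding a third handle. Again there are three internally disjoint paths from $y_c$ to $\omega$.

In both situations, $y_c$ has degree three in the graph considered, and two of its arcs enter it. The three paths use all three arcs. Delete $\omega$ and use these paths in place of $S$.

Replacements in different blocks are disjoint. Their parts in $W$ lie in different blocks, and two jumps sharing an inner vertex would end at the same vertex of $W$. We obtain a subdivision of $H$ whose degree-three vertices are all mergers, so it is safe.

Every step above takes polynomial time. ∎
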